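# THE ARRHENIUS LAW AND SIMULATED ANNEALING FOR AN ARBITRARY DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $dX=b(X)\,dt+\varepsilon\,dw$ on a closed connected Riemannian manifold, where $b$ is any Lipschitz vector field. Let $\rho$ be the stationary density and $W=-\varepsilon^2\log\rho$. We prove that the wells of $W$ determine the slow behavior of $X$ up to a fixed power of $\varepsilon$. If $d_k$ is the depth of the $k$th deepest well, then the $k$th nonzero eigenvalue of the non-self-adjoint generator, truncated at 1, is $\exp(-d_k/\varepsilon^2)$ in both modulus and real part to this accuracy. Corresponding laws hold for the mixing time and for the largest mean exit time from a smooth domain. Nothing is assumed about the dynamical system $\dot x=b(x)$. The main step is a sector inequality whose constant is polynomial in $1/\varepsilon$.

We then let the noise decrease as $\sigma^2(t)=c/\log t$. If $c>c_*=\limsup_{\varepsilon\to0}d_1$, the law of the process follows the stationary measure in total variation. If $W$ has a limit and $c<c_*$, the process can be trapped forever. The constant $c_*$ is the exponent of the second eigenvalue. A version of the convergence theorem is proved in $\mathbb R^n$ for drifts that point uniformly inward at infinity.

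**Key words.** diffusion, simulated annealing, Arrhenius law, non-self-adjoint operator, sector condition, metastability

**AMS(MOS) subject classifications.** 60J60, 60H10, 35P15

## 1. Introduction

Let $b$ be a Lipschitz vector field on a closed connected Riemannian manifold $M$ of dimension $n$. We study the diffusion

$$dX(t)=b(X(t))\,dt+\varepsilon\,dw(t),\qquad L=\tfrac12\varepsilon^2\Delta+b\cdot\nabla ,\tag{1.1}$$

and the annealed process $Z(t)$ obtained on replacing $\varepsilon$ by $\sigma(t)=(c/\log t)^{1/2}$. Write the stationary density of (1.1) as $e^{-W/\varepsilon^2}$. For $b=-\nabla U$ we have $W=2U+\text{const}$, and the Arrhenius law says that a well of $W$ of depth $d$ produces a time scale $e^{d/\varepsilon^2}$. We show that this law holds for every $b$, with an error factor polynomial in $1/\varepsilon$. The flow may be chaotic or have infinitely many attractors, and $W$ need not converge as $\varepsilon\to0$.

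Chiang, Hwang and Sheu [3] proved convergence of $Z$ for gradient drifts when $c$ exceeds a constant built from the action functional. They predicted that the true threshold is the exponential rate of the second eigenvalue of $L$. For gradient drifts the threshold and the eigenvalue were settled by Holley, Kusuoka and Stroock [10] and by Hwang and Sheu [12]. The growth conditions in $\mathbb R^n$ were greatly weakened in [5]. Higher eigenvalues in the reversible case are treated in [16], [18].

For other drifts two methods have been available. Large deviations [6], [12], [14] describe the long-time behavior on the logarithmic scale when the flow has finitely many recurrent classes. Semiclassical and hypocoercive methods give sharp eigenvalue asymptotics [1], [15] and annealing theorems [13], but they start from a known Gibbs-type stationary measure. The total variation results of [2] also use an explicit stationary measure. We know of no earlier proof of the Arrhenius law for the eigenvalues of a general $L$, or of the prediction of [3] for a general $b$.

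There are two obstacles. First, $L$ is not normal, so a slowly decaying function need not produce a small eigenvalue. Second, the stationary density is unknown, and the usual bounds on its derivative with respect to the temperature involve the exponentially large relaxation time.

Both obstacles are removed by working on cells of size $\varepsilon^2$. There are only $O(\varepsilon^{-2n})$ such cells, and the density varies by a bounded factor on each. The stationary current between cells is a sum of simple cycles, and no simple cycle is longer than the number of cells. This bounds the antisymmetric part of $L$ by a polynomial multiple of the symmetric part. A trace argument then compares the two spectra eigenvalue by eigenvalue. Counting the same cells controls the derivative in the temperature.

Several ingredients have known ancestors. For Markov chains, cycles of bounded length give a sector condition [17], and a sector condition compares capacities [7]. For chains with $N$ states, the eigenvalues lie in a sector depending only on $N$ [4], and the stationary law has perturbation bounds free of the spectral gap [19]. Lemma 2 below is a uniform version of the path method of [10]. The case $k=1$ of the first inequality in Lemma 3 is the comparison of [11]. The $L^2$ differential inequality used for annealing is the one proposed in [3].

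We do not obtain prefactors, and the power of $\varepsilon$ in the Arrhenius law is not optimized. The power in the sector inequality is optimal in the class considered (§8).

## 2. Statement of results

Let $0<\varepsilon\le1$. Our only assumption is

$$\text{(A)}\qquad \|b\|_\infty+\varepsilon^2\|\nabla b\|_\infty\le\Lambda .$$

Every fixed Lipschitz field satisfies (A), but $b$ may also depend on $\varepsilon$. Unless stated otherwise, constants $C$ depend only on $M$ and $\Lambda$.

Let $\mu=\mu^\varepsilon=\rho\,dx$ be the invariant probability measure, and put $W=W^\varepsilon=-\varepsilon^2\log\rho$. Define

$$H(x,y):=\inf\{\max_\gamma W:\ \gamma\text{ a path from }x\text{ to }y\},\qquad H(x,A):=\inf_{a\in A}H(x,a),$$

$$d_k=d_k(W):=\inf_{\#A\le k}\ \sup_{x\in M}\,\big(H(x,A)-W(x)\big),\qquad k\ge1,$$

$$d_D:=\sup_{x\in D}\big(H(x,\partial D)-W(x)\big)\quad\text{for a domain }D .$$

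These definitions make sense for any continuous $W$, and $|d_k(W)-d_k(W')|\le2\|W-W'\|_\infty$. The number $d_1$ is the critical depth of [10]. For a Morse function, $d_1\ge d_2\ge\cdots$ are the depths of the wells other than that of one global minimum.

Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues of $-L$, repeated by algebraic multiplicity and ordered by real part. Let $t_{\rm mix}$ be the first time at which $\sup_x\|P_t(x,\cdot)-\mu\|_{TV}\le\frac14$, where $\|\cdot\|_{TV}$ is the supremum over sets. Let $\tau_D$ be the exit time from $D$. We write

$$F\approx G\quad\text{if}\quad C^{-1}\varepsilon^{10n+2}\,G\le F\le C\varepsilon^{-10n-2}\,G .$$

**THEOREM 1.** *Assume* (A).

(a) *For all $k\ge1$, with constants independent of $k$, we have $|\lambda_k|\le C\varepsilon^{-2n}\operatorname{Re}\lambda_k$ and*

$$\min(\operatorname{Re}\lambda_k,1)\approx e^{-d_k/\varepsilon^2},\qquad \min(|\lambda_k|,1)\approx e^{-d_k/\varepsilon^2}.$$

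(b) $1+t_{\rm mix}\approx e^{d_1/\varepsilon^2}$.

(c) *If $D$ is a smooth domain with nonempty boundary, then for small $\varepsilon$, with constants depending also on $D$,*

$$1+\sup_xE_x\tau_D\approx e^{d_D/\varepsilon^2}.$$

Now fix a Lipschitz field $b$. Let $p(s,x,t,\cdot)$, for $e^c\le s<t$, be the transition probability of $Z$. Put

$$c_*:=\limsup_{\varepsilon\to0}d_1(W^\varepsilon)=\limsup_{\varepsilon\to0}\varepsilon^2\log\Big(1+\frac1{\operatorname{Re}\lambda_1}\Big)=\limsup_{\varepsilon\to0}\varepsilon^2\log(1+t_{\rm mix}).$$

The equalities follow from Theorem 1, and $c_*<\infty$ by (3.1) below.

**THEOREM 2.** (a) *If $c>c_*$, then for every $s$,*

$$\sup_x\|p(s,x,t,\cdot)-\mu^{\sigma(t)}\|_{TV}\le t^{-(1-c_*/c)+o(1)}\quad\text{as }t\to\infty .$$

(b) *Suppose that $W^\varepsilon$ converges uniformly and that $0<c<c_*$. Then there are two disjoint open sets such that, from any starting point, $Z$ eventually stays in either prescribed one with positive probability. Moreover, for every large $s$ there is an $x$ for which $\|p(s,x,t,\cdot)-\mu^{\sigma(t)}\|_{TV}$ does not tend to zero.*

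**THEOREM 3.** *Let $b$ be locally Lipschitz on $\mathbb R^n$, with $b(x)\cdot x\le-|x|$ for $|x|\ge R_0>0$. Let $K=\{|x|\le R_0+1\}$, and let $T(\varepsilon)$ be the first time at which $\sup_{x\in K}\|P_t(x,\cdot)-\mu^\varepsilon\|_{TV}\le\frac14$. If $c>\limsup_{\varepsilon\to0}\varepsilon^2\log(1+T(\varepsilon))$, then $\|p(s,x,t,\cdot)-\mu^{\sigma(t)}\|_{TV}\to0$ for all $s$ and $x$.*

*Remark 1.* The functions $W^\varepsilon$ are equi-Lipschitz by (3.1). Hence they converge uniformly whenever $\mu^\varepsilon$ satisfies a large deviation principle. This holds under the finiteness condition of [6, Chap. 6], where the limit $W^0$ is computed from the action functional. Theorem 1 then gives $-\varepsilon^2\log\operatorname{Re}\lambda_k\to d_k(W^0)$ whenever this depth is positive.

*Remark 2.* It is proposed in [11] to accelerate the gradient diffusion by adding a drift that preserves the Gibbs measure. Let $U\in C^2$ and $b=-\nabla U+v^\varepsilon$, where $\operatorname{div}(e^{-2U/\varepsilon^2}v^\varepsilon)=0$. Suppose that $\alpha:=1+\|b\|_\infty+\|\nabla b\|_\infty$ is $e^{o(1/\varepsilon^2)}$. Theorem 1 applies to $L/\alpha$, with noise level $\varepsilon/\sqrt\alpha$, and gives $-\varepsilon^2\log\operatorname{Re}\lambda_k\to d_k(2U)$ whenever this depth is positive. So no such drift of subexponential size changes any Arrhenius exponent.

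## 3. Proofs of the theorems

Put $r=r_0\varepsilon^2$, where $r_0=r_0(M)$ is so small that balls of radius $10r_0$ are uniformly bi-Lipschitz to Euclidean balls. Magnify lengths by $1/r$ and times by $1/\varepsilon^2$. By (A), the forward equation then has bounded coefficients. Harnack's inequality, the interior $W^{2,p}$ estimate [8, Thms. 8.20, 9.11] and the local parabolic $L^1$–$L^\infty$ estimate give

$$|\nabla W|\le C,\qquad |W|\le C,\qquad p_{\varepsilon^2}(x,y)\le C\varepsilon^{-2n},\tag{3.1}$$

where $p_t$ is the transition density of (1.1). The middle bound follows from the first and $\int\rho=1$. In particular, $\rho$ varies by a bounded factor on balls of radius $10r$.

The field $u=b+\frac12\nabla W$ is bounded, and stationarity means $\operatorname{div}(\rho u)=0$. Thus $L=S+u\cdot\nabla$, where $S=\frac12\varepsilon^2\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot)$ is symmetric and $u\cdot\nabla$ is antisymmetric in complex $L^2(\mu)$. Unmarked norms and inner products refer to this space. Set

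$$\mathcal E(f)=\frac{\varepsilon^2}2\|\nabla f\|^2,\qquad \mathfrak a(f,g)=\frac{\varepsilon^2}2\langle\nabla f,\nabla g\rangle-\langle u\cdot\nabla f,g\rangle .$$

Then $\mathfrak a$ is the form of $-L$, and $\operatorname{Re}\mathfrak a(f,f)=\mathcal E(f)$. Let $0=h_0<h_1\le h_2\le\cdots$ be the eigenvalues of $-S$. Let $[f]_a$ denote the volume average of $f$ over $B(a,r)$.

We need four lemmas, which are proved in §§4–7.

**LEMMA 1.** *For $f,g\in H^1(M)$, we have $|\mathfrak a(f,g)|\le\Gamma\,\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}$, where $\Gamma=C\varepsilon^{-2n}$.*

**LEMMA 2.** (i) *Let $f\in H^1(M)$ and $d\ge0$. Suppose that each $x$ within distance $r$ of the support of $f$ is assigned a point $a(x)$ with $H(x,a(x))\le W(x)+d$. Then*

$$\|f\|^2\le C\varepsilon^{2-4n}e^{d/\varepsilon^2}\mathcal E(f)+C\sup_x\rho(x)\,|[f]_{a(x)}|^2 .$$

(ii) *Let $d\ge2\varepsilon^2$, let $O$ be the component of $\{W<W(z)+d\}$ containing $z$, and let $\chi=1_O\min(1,(W(z)+d-W)/\varepsilon^2)$. Then*

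$$\mathcal E(\chi)\le C\varepsilon^{-2}e^{-d/\varepsilon^2}\rho(z),\qquad\|\chi\|^2\ge C^{-1}\varepsilon^{2n}\rho(z).$$

(iii) *For any continuous $W$ and $0<d<d_k(W)$, there are points $z_0,\dots,z_k$ such that the components $O_j\ni z_j$ of $\{W<W(z_j)+d\}$ are disjoint and $W\ge W(z_j)$ on $O_j$.*

(iv) *There is an integer $k_0$ between $\varepsilon^{-2n}$ and $C\varepsilon^{-2n}$ such that $h_j\ge C^{-1}\varepsilon^2j^{2/n}$ for $j\ge k_0$.*

**LEMMA 3.** *For all $k\ge1$, we have $\operatorname{Re}\lambda_k\ge h_k/k$ and $\min(\operatorname{Re}\lambda_k,1)\le C\varepsilon^{-6n}h_k$.*

**LEMMA 4.** *Let $b$ be a fixed Lipschitz field and $\theta=\varepsilon^2/2$. Then $\|\partial_\theta\log\rho\|_\infty\le C\varepsilon^{-2n-4}$.*

### Proof of Theorem 1

(a) Applying Lemma 1 to an eigenfunction gives $|\lambda_k|\le\Gamma\operatorname{Re}\lambda_k$.

Choose $A$ with at most $k$ points that attains $d_k$ to within $\varepsilon^2$. The conditions $[f]_a=0$, $a\in A$, define a subspace of codimension at most $k$. Lemma 2(i) and the min-max principle give

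$$h_k\ge C^{-1}\varepsilon^{4n-2}e^{-d_k/\varepsilon^2}.\tag{3.2}$$

For $k\le k_0$, Lemma 3 now gives $\operatorname{Re}\lambda_k\ge C^{-1}\varepsilon^{6n-2}e^{-d_k/\varepsilon^2}$. For $k>k_0$ we have $\operatorname{Re}\lambda_k\ge h_{k_0}/k_0\ge C^{-1}\varepsilon^{2n-2}$, which suffices.

The upper bounds are trivial if $d_k<3\varepsilon^2$. Otherwise apply Lemma 2(iii) and (ii) with $d=d_k-\varepsilon^2$. This yields $k+1$ test functions living on disjoint open sets, so

$$h_k\le C\varepsilon^{-2n-2}e^{-d_k/\varepsilon^2}.$$

Lemma 3 and $|\lambda_k|\le\Gamma\operatorname{Re}\lambda_k$ complete the proof of (a).

(b) For $f=p_t(x,\cdot)/\rho$ we have $\frac d{dt}\|f-1\|^2=-2\mathcal E(f)$. With (3.1) this gives

$$\|f-1\|\le\exp\big(C\varepsilon^{-2}-h_1(t-\varepsilon^2)\big),\qquad t\ge\varepsilon^2.\tag{3.3}$$

By (3.2), $t_{\rm mix}\le C\varepsilon^{-4n}e^{d_1/\varepsilon^2}$.

Conversely, evaluate an eigenfunction for $\lambda_1$ at a point where its modulus is largest. Since it has mean zero, we get $e^{-t\operatorname{Re}\lambda_1}\le2\sup_x\|P_t(x,\cdot)-\mu\|_{TV}$. So $t_{\rm mix}\ge\log2/\operatorname{Re}\lambda_1$, and (a) applies.

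(c) For small $\varepsilon$, each boundary point is within distance $Cr$ of a point $a$ with $B(a,r)\cap D=\emptyset$. Lemma 2(i), with $d=d_D+C\varepsilon^2$, therefore gives

$$\mathcal E(f)\ge h\|f\|^2\quad\text{on }H^1_0(D),\qquad h=C^{-1}\varepsilon^{4n-2}e^{-d_D/\varepsilon^2}.$$

The argument for (3.3), applied to the killed process, yields $P_x(\tau_D>t)\le\exp(C\varepsilon^{-2}-h(t-\varepsilon^2))$. Hence $E_x\tau_D\le\varepsilon^2+C\varepsilon^{-2}/h$.

For the lower bound we may assume $d_D\ge2\varepsilon^2$. Let $z$ attain $d_D$, and take $O$ and $\chi$ from Lemma 2(ii) with $d=d_D$. Then $O\subset D$. Every $x\in O$ has $H(x,\partial D)\ge W(z)+d_D$, so $W\ge W(z)$ on $O$.

The function $y(x)=E_x\int_0^{\tau_D}\chi(X(t))\,dt$ solves $-Ly=\chi$ in $H_0^1(D)$. Thus

$$\mathcal E(y)=\langle\chi,y\rangle\le C\rho(z)\sup_xE_x\tau_D,\qquad\|\chi\|^4=\mathfrak a(y,\chi)^2\le\Gamma^2\mathcal E(y)\mathcal E(\chi).$$

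Together these give $\sup_xE_x\tau_D\ge C^{-1}\varepsilon^{8n+2}e^{d_D/\varepsilon^2}$. ∎

### Proof of Theorem 2

All objects are now taken at $\varepsilon=\sigma(t)$, so that $e^{-d/\varepsilon^2}=t^{-d/c}$. Constants may depend on $c$. By Lemma 4,

$$\|\partial_t\log\rho\|_\infty\le\alpha(t):=C(\log t)^n/t.\tag{3.4}$$

(a) Let $f$ be the density of $Z(t)$ with respect to $\mu$, and let $Q=\|f-1\|^2$. At time $s+1$, $Q$ is bounded uniformly in $x$. Since $\int\partial_t\log\rho\,d\mu=0$,

$$Q'=-2\mathcal E(f)-\int f^2\,\partial_t\log\rho\,d\mu\le-2h_1Q+\alpha\,(Q+2\sqrt Q).$$

Fix $\gamma\in(c_*/c,1)$. By (3.2), $h_1\ge t^{-\gamma}$ for large $t$. Therefore $Q'\le-t^{-\gamma}Q+2\alpha^2t^\gamma$ for large $t$, and $Q=O(\alpha^2t^{2\gamma})$. The total variation distance is at most $\sqrt Q$. Let $\gamma\downarrow c_*/c$.

(b) Let $W^0$ be the limit of $W^\varepsilon$, and let $H^0$ be its height function. Then $W^0$ is Lipschitz and $c_*=d_1(W^0)$. Apply Lemma 2(iii) to $W^0$ with $k=1$ and some $d\in(c,c_*)$. This gives disjoint sets $O_0,O_1$.

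Let $z$ be either of $z_0,z_1$, and put $\ell=W^0(z)$. Let $O(e)$ be the component of $\{W^0<\ell+e\}$ containing $z$. We show that $Z$ can be trapped in $O(d)$.

As $\eta\downarrow0$, the compact set $\{W^0\le\ell+3\eta\}$ shrinks to $\{W^0\le\ell\}$. Hence we can fix $\eta\in(0,c/2)$, with $c+2\eta<d$, such that every $x\in O(c+2\eta)$ has a point $a(x)$ satisfying

$$W^0(a(x))\le\ell,\qquad H^0(x,a(x))\le W^0(x)+c-\eta.\tag{3.5}$$

Indeed, if $W^0(x)\ge\ell+3\eta$, take $a(x)=z$. Otherwise take a nearest point of $\{W^0\le\ell\}$.

Choose a smooth domain $D$ with $\overline{O(c+\eta)}\subset D$ and $\overline D\subset O(c+2\eta)$. Start $Z$ at a large time $s$ with law $\mu(\,\cdot\mid B(z,r))$, and kill it when it leaves $D$. Let $f\rho$ be its density, extended by zero. Put

$$m=\mu(D)=t^{-\ell/c+o(1)},\qquad Q=m\|f\|^2,\qquad I=m\,\mathcal E(f).$$

The total mass is at most one, so $[f]_{a(x)}\le Cr^{-n}/\rho(a(x))\le t^{\ell/c+o(1)}$. Also $\rho\le t^{-\ell/c+o(1)}$ on $O(c+2\eta)$. Lemma 2(i), (3.5) and (3.4) now give

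$$Q\le t^{1-\eta/c+o(1)}I+t^{o(1)},\qquad Q'\le-2I+2\alpha Q,\qquad Q(s)=s^{o(1)} .$$

Let $\kappa=\eta/(8c)$. For large $s$ and $t\ge s$, the first two inequalities show that $Q'\le0$ whenever $Q\ge2t^\kappa$. So $Q(t)\le2t^\kappa$ for all $t\ge s$. Integrating the second inequality, we obtain

$$\int_T^{2T}I\,dt\le T^{2\kappa},\qquad T\ge s.\tag{3.6}$$

Let $\chi=1_{O(c+\eta)}\min(1,2(\ell+c+\eta-W^0)/\eta)$. Its gradient vanishes where $W^0<\ell+c+\eta/2$, so $\mathcal E(\chi)\le m\,t^{-1-4\kappa+o(1)}$. By Lemma 1,

$$\Big|\frac d{dt}\int\chi f\,d\mu\Big|=|\mathfrak a(\chi,f)|\le t^{-1/2-2\kappa+o(1)}I^{1/2}.$$

By (3.6) and the Schwarz inequality, $\int\chi f\,d\mu$ changes by at most $T^{-\kappa+o(1)}$ on $[T,2T]$. It equals 1 at time $s$. Summing over $T=2^js$, we find that $Z$ never leaves $D$ with a probability that tends to 1 as $s\to\infty$.

A process started earlier from any point has, at time $s$, a density bounded below by a positive constant. This proves the first assertion. For large $s$, the laws started from the two initial distributions above remain at distance at least $\frac13$ forever. This proves the second. ∎

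### Proof of Theorem 3

Let $\Phi$ be smooth, equal to $|x|$ for $|x|\ge R_0$, and at most $R_0$ elsewhere. Put $V=e^{\Phi/\varepsilon^2}$. For small $\varepsilon$, the generator with any noise level at most $\varepsilon$ satisfies

$$LV\le-\tfrac14\varepsilon^{-2}V+C\varepsilon^{-2}e^{R_0/\varepsilon^2}.\tag{3.7}$$

Hence $\mu^\varepsilon(K)\to1$. Let $R=R_0+2+c$. By (3.7) and optional stopping, a process started in $K$ leaves the ball $B_R$ within time $e^{c/\varepsilon^2}$ with probability at most $C\varepsilon^{-2}e^{-1/\varepsilon^2}$. At the end of that time it is outside $K$ with probability at most $Ce^{-1/\varepsilon^2}$.

Apply these bounds to $Z$ on the intervals $[2^jt,2^{j+1}t]$, with $\varepsilon=\sigma(2^jt)$. The errors are summable. Also, (3.7) with a fixed $\varepsilon$ shows that the laws of $Z(t)$ are tight, and one more interval then gives $P(Z(t)\in K)\to1$. So, with probability tending to 1 as $t\to\infty$, $Z$ stays in $B_R$ after time $t$.

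Embed $B_{R+1}$ isometrically around a pole of a rotationally symmetric sphere $M$. Let $\hat b$ be $b$ times a cutoff that equals 1 on $B_R$ and is supported in $B_{R+1}$. Let $v$ be the mean time for Brownian motion on $M$ to hit $K$. It is radial and nondecreasing, so $\hat Lv\le-\varepsilon^2$ outside $K$. Hence the process on $M$ hits $K$ within time $C\varepsilon^{-2}$ with probability at least $0.99$, from any point.

Put $t_1=C\varepsilon^{-2}+T(\varepsilon)$, and note that $\varepsilon^{-2}t_1\le e^{c/\varepsilon^2}$ for small $\varepsilon$. The two processes agree until they leave $B_R$. So any two laws of the process on $M$ at time $t_1$ are within distance $0.6$ of each other. Thus its mixing time is at most $Ct_1$, and its constant $c_*$ is less than $c$.

Running both processes from $\mu^\varepsilon(\,\cdot\mid K)$ for time $\varepsilon^{-2}t_1$ shows that $\|\mu^\varepsilon-\hat\mu^\varepsilon\|_{TV}\to0$. Now apply Theorem 2(a) on $M$, starting from an arbitrarily large time. ∎

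## 4. Proof of Lemma 1

Let $x_1,\dots,x_N$ be a maximal $r$-separated set, so that $N\le C\varepsilon^{-2n}$. The balls $B_i=B(x_i,r)$ cover $M$, and the balls $8B_i$ have bounded overlap. Write $i\sim j$ if $2B_i$ meets $2B_j$. Put

$$\rho_i=\rho(x_i),\qquad f_i=[f]_{x_i},\qquad e_i(f)=\int_{8B_i}|\nabla f|^2\,d\mu .$$

The Poincaré inequality on a ball and (3.1) give

$$\int_{8B_i}|f-f_i|^2d\mu\le Cr^2e_i(f),\qquad\rho_ir^n|f_i-f_j|^2\le Cr^2e_i(f)\quad(i\sim j).\tag{4.1}$$

Take a partition of unity $\{\chi_i\}$ with $\chi_i$ supported in $2B_i$ and $|\nabla\chi_i|\le C/r$. Let $\tilde f=\sum f_i\chi_i$. On $B_i$ we have $\tilde f-f_i=\sum_{j\sim i}(f_j-f_i)\chi_j$. So (4.1) implies

$$\|f-\tilde f\|\le Cr\|\nabla f\|,\qquad\|\nabla\tilde f\|\le C\|\nabla f\|.$$

It is enough to estimate $A(f,g)=\int g\,u\cdot\nabla f\,d\mu$ for real $f,g$. This form is antisymmetric and $u$ is bounded. Hence

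$$|A(f,g)-A(\tilde f,\tilde g)|=|A(f,g-\tilde g)-A(\tilde g,f-\tilde f)|\le Cr\|\nabla f\|\|\nabla g\|.\tag{4.2}$$

Next, $A(\tilde f,\tilde g)=\sum_{i,j}g_if_jJ_{ij}$, where $J_{ij}=A(\chi_j,\chi_i)$. The matrix $J$ is antisymmetric and has zero row sums. Moreover $J_{ij}=0$ unless $i\sim j$, and $|J_{ij}|\le C\rho_ir^{n-1}$.

Thus $J$ is a divergence-free flow on a graph with $N$ vertices. Follow edges with $J_{ij}>0$ until a vertex repeats, subtract the smallest flow along the resulting cycle, and iterate. Each step removes an edge. We obtain simple directed cycles $\gamma$ and weights $\omega_\gamma>0$ such that

$$\sum_{\gamma\ni(i,j)}\omega_\gamma=\max(J_{ij},0).$$

A cycle $\gamma=(i_1,\dots,i_l)$ contributes $\omega_\gamma\sum_sg_{i_s}(f_{i_{s+1}}-f_{i_{s-1}})$ to $A(\tilde f,\tilde g)$, with indices modulo $l$. This sum is unchanged if we subtract $g_{i_1}$ from $g$. Put $D_\gamma(f)^2=\sum_s(f_{i_{s+1}}-f_{i_s})^2$. Then

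$$|g_{i_s}-g_{i_1}|\le\sqrt l\,D_\gamma(g),\qquad\sum_s|f_{i_{s+1}}-f_{i_{s-1}}|\le2\sqrt l\,D_\gamma(f).$$

Since $l\le N$, the contribution is at most $2N\omega_\gamma D_\gamma(f)D_\gamma(g)$ in absolute value. By (4.1),

$$\sum_\gamma\omega_\gamma D_\gamma(f)^2=\sum_{J_{ij}>0}J_{ij}(f_i-f_j)^2\le Cr\|\nabla f\|^2 .$$

The Schwarz inequality and (4.2) give $|A(f,g)|\le CNr\|\nabla f\|\|\nabla g\|$. Since $r=r_0\varepsilon^2$, the lemma follows. ∎

## 5. Proof of Lemma 2

(i) Suppose that $B_i$ meets the support of $f$, and put $a=a(x_i)$. Take a path from $x_i$ to $a$ on which $W\le W(x_i)+d+\varepsilon^2$. Among the balls that meet this path there is a chain of distinct neighboring balls from $B_i$ to a ball containing $a$. The chain has at most $N$ members, and each of them has $\rho_j\ge C^{-1}\rho_ie^{-d/\varepsilon^2}$. By (4.1) and the Schwarz inequality,

$$\rho_ir^n|f_i-[f]_a|^2\le CNr^2e^{d/\varepsilon^2}\|\nabla f\|^2 .$$

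Insert this into $\|f\|^2\le Cr^2\|\nabla f\|^2+C\sum_i\rho_ir^n|f_i|^2$, and use $Nr^n\le C$.

(ii) The function $\chi$ is Lipschitz, with $|\nabla\chi|\le C\varepsilon^{-2}$. Its gradient vanishes unless $W\ge W(z)+d-\varepsilon^2$. Also $\chi=1$ on a ball of radius $\varepsilon^2/C$ about $z$. Both estimates follow.

(iii) Let $z_0$ be a global minimum of $W$. For $1\le j\le k$, let $z_j$ minimize $W$ on the compact set

$$F_j=\{x:\ H(x,\{z_0,\dots,z_{j-1}\})\ge W(x)+d\}.$$

This set is nonempty because $d<d_k$. The sets $F_j$ decrease, so $W(z_j)$ is nondecreasing in $j$.

For $i<j$ we have $H(z_i,z_j)\ge W(z_j)+d\ge W(z_i)+d$. Hence $O_i\cap O_j=\emptyset$. Now let $j\ge1$ and $y\in O_j$. Then $H(y,z_i)\ge W(z_j)+d$ for all $i<j$. If $W(y)<W(z_j)$, then $y\in F_j$, contrary to the choice of $z_j$.

(iv) For $s\le r$, cover $M$ by at most $C_1s^{-n}$ balls of radius $s$ with bounded overlap. A function with zero average on each of these balls satisfies $\|f\|^2\le Cs^2\|\nabla f\|^2$. For $j\ge C_1r^{-n}$, take $s=(C_1/j)^{1/n}$ and apply the min-max principle. ∎

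## 6. Proof of Lemma 3

We work in the space $L_0^2$ of functions of mean zero. Let $\varphi_1,\varphi_2,\dots$ be orthonormal eigenfunctions of $-S$ in this space.

*The lower bound.* There is a $k$-dimensional invariant subspace on which $-L$ has eigenvalues $\lambda_1,\dots,\lambda_k$. For an orthonormal basis $\psi_1,\dots,\psi_k$ of it,

$$k\operatorname{Re}\lambda_k\ge\sum_{j\le k}\operatorname{Re}\lambda_j=\sum_{j\le k}\mathcal E(\psi_j)\ge h_k .$$

The last step is the min-max principle.

*The upper bound.* Write $s_j(T)$ for the singular values of a compact operator $T$, and $\|T\|_1=\sum_j s_j(T)$. We use the following classical facts; see [9].

- $s_{i+j-1}(TT')\le s_i(T)s_j(T')$, and $\|T^n\|_1\le\sum_js_j(T)^n$.
- The $j$th largest positive eigenvalue of $\operatorname{Re}T=(T+T^*)/2$ is at most $s_j(T)$.
- If $\|T\|_1<\infty$, the moduli of the eigenvalues of $T$ sum to at most $\|T\|_1$ (Weyl), and the eigenvalues sum to $\operatorname{tr}T$ (Lidskii).

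Define

$$G=(-L)^{-1},\qquad R=(I-\varepsilon^2L)^{-1},\qquad F=GR^n .$$

We have $\operatorname{Re}\langle Gf,f\rangle=\mathcal E(Gf)$. If $Gf\perp\varphi_1,\dots,\varphi_{j-1}$, this gives $h_j\|Gf\|\le\|f\|$. Hence $s_j(G)\le1/h_j$. In the same way, $s_j(R)\le(1+\varepsilon^2h_j)^{-1}$. By Lemma 2(iv),

$$\|R^n\|_1\le C\varepsilon^{-2n},\qquad s_{k_0}(G)\le C\varepsilon^2,\qquad\sum_{j\ge k_0}s_j(F)\le C\varepsilon^{2-2n}.\tag{6.1}$$

Also $G-F=\varepsilon^2(R+\dots+R^n)$ and $\|R\|\le1$. Therefore

$$\operatorname{Re}F\ge\operatorname{Re}G-n\varepsilon^2\ge-n\varepsilon^2.\tag{6.2}$$

Choose a $(k-1)$-dimensional invariant subspace of $G^*$ corresponding to $\lambda_1,\dots,\lambda_{k-1}$, and let $Y$ be its orthogonal complement. Then $Y$ is invariant under $G$, $R$ and $F$. The nonzero eigenvalues of $F_Y=F|_Y$ are $\lambda_j^{-1}(1+\varepsilon^2\lambda_j)^{-n}$, $j\ge k$. By the theorems of Lidskii and Weyl,

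$$\operatorname{tr}\operatorname{Re}F_Y\le\frac{\|R^n\|_1}{\operatorname{Re}\lambda_k}\le\frac{C\varepsilon^{-2n}}{\operatorname{Re}\lambda_k}.\tag{6.3}$$

We now bound this trace from below. The $j$th most negative eigenvalue of $\operatorname{Re}F_Y$ has modulus at most $n\varepsilon^2$ by (6.2), and also at most $s_j(F)$. Use the first bound for $j<k_0$ and (6.1) for the others. The negative eigenvalues then sum to at least $-C\varepsilon^{2-2n}$.

By counting dimensions, $Y$ contains a unit vector $f$ in the span of $\varphi_1,\dots,\varphi_k$. By Lemma 1,

$$1=\mathfrak a(Gf,f)\le\Gamma\,\mathcal E(Gf)^{1/2}h_k^{1/2}.$$

So $\operatorname{Re}\langle Gf,f\rangle\ge(\Gamma^2h_k)^{-1}$. By (6.2), the positive eigenvalues of $\operatorname{Re}F_Y$ sum to at least $(\Gamma^2h_k)^{-1}-n\varepsilon^2$. Comparing with (6.3), we get

$$\frac1{\Gamma^2h_k}\le C\varepsilon^{-2n}\Big(\frac1{\operatorname{Re}\lambda_k}+\varepsilon^2\Big).$$

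Since $\Gamma=C\varepsilon^{-2n}$, this is the required bound. ∎

## 7. Proof of Lemma 4

Zero is a simple isolated eigenvalue of the forward operator. Hence $\rho$ depends smoothly on $\theta$, with values in $W^{2,p}\subset C^1$ for $p>n$. Let $g=\partial_\theta\log\rho$. Differentiating $\operatorname{div}(\theta\nabla\rho-b\rho)=0$ gives

$$\operatorname{div}\big(\rho\,(\theta\nabla g-gu+\nabla\log\rho)\big)=0.\tag{7.1}$$

Test (7.1) with $\Psi(g)$, where $\psi=\Psi'\ge0$ is continuous. The term containing $u$ vanishes, since $g\psi(g)\nabla g$ is a gradient and $\operatorname{div}(\rho u)=0$. As $|\nabla\log\rho|\le C\varepsilon^{-2}$, the Schwarz inequality gives

$$\int\psi(g)|\nabla g|^2\,d\mu\le C\varepsilon^{-8}\int\psi(g)\,d\mu.\tag{7.2}$$

*Step 1: $g$ is concentrated near $N$ values.* Let $m_i$ be a median of $g$ on $B_i$ with respect to volume. Put

$$\delta(y)=\min_i|y-m_i|,\qquad F=e^{\kappa\delta(g)}-1,\qquad\kappa>0.$$

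The functions $F1_{\{g>m_i\}}$ and $F1_{\{g<m_i\}}$ are Lipschitz, and each vanishes on at least half of $B_i$. Apply the Poincaré inequality to them on $B_i$, sum over $i$, and use (7.2):

$$\int F^2d\mu\le Cr^2\int|\nabla F|^2d\mu\le C\kappa^2\varepsilon^{-4}\int e^{2\kappa\delta(g)}d\mu .$$

Take $\kappa=\varepsilon^2/C_2$ with $C_2$ large. Since $e^{2\kappa\delta(g)}\le2F^2+2$, we obtain $\int e^{2\kappa\delta(g)}d\mu\le4$. Using (7.2) again, together with $\rho\ge e^{-C/\varepsilon^2}$, we get

$$\int e^{2\kappa\delta(g)}\big(1+|\nabla g|^2\big)\,dx\le e^{C/\varepsilon^2}.\tag{7.3}$$

*Step 2: these values have no large gap.* Suppose that $m<m'$ are consecutive among the medians, with $m'-m=3l$ and $l\ge1$. Let $\Theta$ be 0 below $m+l$, 1 above $m+2l$, and linear in between. Then $\Theta(g)$ is 0 on half of one ball and 1 on half of another. The Poincaré inequality for the volume measure on $M$ and (7.3) give

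$$C^{-1}r^n\le\int|\nabla\Theta(g)|^2dx\le e^{C/\varepsilon^2-2\kappa l}.$$

Thus $l\le C\varepsilon^{-4}$. Consequently

$$|g-m_1|\le\delta(g)+CN\varepsilon^{-4}.$$

*Step 3: the uniform bound.* By (7.3), the fraction of the volume of $2B_i$ on which $\delta(g)>y$ is at most $e^{C/\varepsilon^2-2\kappa y}$. So the root mean square of $g-m_1$ on $2B_i$ is at most $CN\varepsilon^{-4}$.

The function $g-m_1$ also solves (7.1). Divide that equation by $\theta\rho_i$ and magnify by $1/r$. It becomes uniformly elliptic with bounded coefficients, and its source is the divergence of a field of size $C\varepsilon^{-2}$. The local maximum estimate [8, Thm. 8.17] gives $|g-m_1|\le CN\varepsilon^{-4}$ on every $B_i$. Since $\int g\,d\mu=0$, the lemma follows. ∎

## 8. Appendix

We show that the power $\varepsilon^{-2n}$ in Lemma 1, and in the first inequality of Theorem 1(a), cannot be lowered under (A).

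(1) On $\mathbb R^n/\mathbb Z^n$ take an integer $m\ge2$, and put $y_j=x_j-mx_{j+1}$ for $j<n$. Then $(y_1,\dots,y_{n-1},x_n)$ are again coordinates on the torus. Let

$$V=2n\log m\sum_{j<n}(1-\cos2\pi y_j),\qquad u=(1,m^{-1},\dots,m^{1-n}),\qquad b=u-\tfrac12\varepsilon^2\nabla V .$$

Since $u\cdot\nabla y_j=0$, the stationary density is proportional to $e^{-V}$.

(2) The functions $e^{2\pi ix_n}F(y)$ form a subspace invariant under $S$. On this subspace $u\cdot\nabla$ is multiplication by $2\pi i\,m^{1-n}$. So $-L$ has the eigenvalue $\lambda=h-2\pi i\,m^{1-n}$, where $h>0$ is the lowest eigenvalue of $-S$ on the subspace.

(3) Let $\psi$ be smooth and 1-periodic, with $\psi(y)=y$ for $|y|\le\frac14$. Put

$$\phi=x_n+\sum_{j<n}m^{j-n}\psi(y_j).$$

Where all $y_j$ are within $\frac14$ of an integer, the sum for $\nabla\phi$ telescopes and $|\nabla\phi|=m^{1-n}$. The remaining set has $\mu$-measure at most $Cm^{2-2n}$, and $|\nabla\phi|\le C$ there. Testing with $e^{2\pi i\phi}$ gives $h\le C\varepsilon^2m^{2-2n}$. Hence

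$$|\lambda|/\operatorname{Re}\lambda\ge C^{-1}m^{n-1}\varepsilon^{-2}.$$

(4) For small $\varepsilon$, take $m$ of order $\varepsilon^{-2}/\log(1/\varepsilon)$. Then (A) holds with $\Lambda=\Lambda(n)$, and the ratio is at least $C^{-1}\varepsilon^{-2n}(\log(1/\varepsilon))^{1-n}$.

(5) If instead $m$ is of order $\varepsilon^{-1}(\log(1/\varepsilon))^{-1/2}$, then $b$ is bounded in $C^1$ uniformly in $\varepsilon$, and the ratio is at least $\varepsilon^{-n-1}$ up to a power of the logarithm. So the power must grow with the dimension even for uniformly Lipschitz fields. For that smaller class and $n\ge2$, we have not determined the best power between $n+1$ and $2n$.
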